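\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Asymptotics of Diagonal Anisotropy Tests for\\ Spherical Random Fields via Conditional Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cosmology and other applications, the isotropy of a spherical random field has to be assessed from one realisation. Khan and Olenko proposed a score test and a cumulative sum (CUSUM) test against diagonal anisotropy. They obtained chi-square and Brownian bridge limits under isotropy and showed that both tests are consistent. This paper gives a simpler, self-contained proof of these results. Under isotropy, the score vector and the CUSUM process are exact conditional expectations of weighted sums of independent identically distributed variables. Their Gaussian limits then follow from the classical central limit theorem and a law of large numbers, and the oscillations of the CUSUM process are bounded by those of a random walk through Jensen's inequality. The same law of large numbers gives the consistency of both tests. No moment formulae for Dirichlet distributions are required.
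\end{abstract}

\noindent\textbf{Keywords:} Spherical Random Fields, Isotropy Test, Score Test, CUSUM Test, Brownian Bridge

\section{Introduction}\label{sec1}

Random fields on the sphere are used to model global data in the Earth sciences and full-sky observations in cosmology, see, for example, \citet{Yadrenko1983} and \citet{MarinucciPeccati2011}. They are commonly assumed to be isotropic. For the cosmic microwave background, this assumption must be checked from a single map. The relevant asymptotic regime is then the one in which the number $L$ of observed multipoles grows.

One of the anisotropic classes studied in \citet{Durastanti2026} is diagonal anisotropy. Its harmonic coefficients are uncorrelated, but the power within a multipole is spread unevenly over the azimuthal orders. \citet{KhanOlenko2026} constructed score and CUSUM tests for a semiparametric model of this type. Their main result describes both tests as $L\to\infty$. Under isotropy, the score statistic has a chi-square limit and the CUSUM process converges to a Brownian bridge. Under fixed alternatives, the two statistics grow at the rates $L^2$ and $L$, with explicit positive constants.

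The main difficulty is that every multipole is normalised by its own total power. For one long sample, such a normalisation can be removed by Slutsky's theorem, as is usual for spacings and the Bayesian bootstrap (\citealp{Pyke1965,Lo1987}). Here there are $L$ different denominators. Each produces an error of order one, so that, without cancellation, the total error would be as large as the cumulative sum itself. For the CUSUM test, this error must also be controlled uniformly along the path.

\citet{KhanOlenko2026} work directly with the Dirichlet law of the normalised powers. They compute covariances for each test and use a fourth-moment bound to check Lyapunov's condition for the score. For the CUSUM process, they indicate that the Lindeberg and tightness conditions follow from Dirichlet fourth-moment bounds, which are not written out. Consistency is derived separately for each test. We are not aware of another proof. The closest earlier work is \citet{MarinucciPiccioni2004}, where fourth-moment estimates for Dirichlet vectors give the weak convergence of a different process, designed for testing Gaussianity.

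This paper replaces the Dirichlet calculations by one identity: the normalised sum is the conditional expectation of the unnormalised one. Conditioning cannot increase the mean of a convex functional. Hence, the oscillations of the path need to be estimated only for an ordinary random walk. The normalisation error is needed only at finitely many points, where it vanishes by the law of large numbers that also gives consistency. The complete statements are Theorems~\ref{thm1} and~\ref{thm2}.

The ingredients are classical. The independence of a sum of gamma variables from its proportions is a basic tool for spacings (\citealp{Pyke1965}). Comparing a dependent sum with an independent one by conditioning and Jensen's inequality is the idea of \citet[Theorem~4]{Hoeffding1963}. His comparison is applied to permutation processes in \citet[Section~3.7]{vdVW1996}, and convex comparisons of Dirichlet means are studied in \citet{LetacPiccioni2014}. Our two grid approximations come from the usual proofs of the Donsker and Glivenko--Cantelli theorems. The model, the tests and their limits are due to Khan and Olenko. The contribution of this paper is the derivation.

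\section{Theoretical background}\label{sec2}

This section fixes the notation and states the textbook results on which the proofs rely.

Let $T(\cdot)$ be a real-valued centred Gaussian field on the unit sphere $\mathbb S^2$, with the expansion
\[
T(\mathbf x)=\sum_{\ell=0}^\infty\sum_{m=-\ell}^{\ell}a_{\ell m}Y_{\ell m}(\mathbf x),
\qquad a_{\ell(-m)}=(-1)^m\overline{a_{\ell m}},
\]
in complex spherical harmonics. The multipole $\ell$ has $n_\ell:=2\ell+1$ coefficients, and the multipoles $1,\ldots,L$ together have $N:=L(L+2)$. We will repeatedly use that averaging preserves limits:
\begin{equation}\label{cesaro}
b_\ell\to b\quad\text{implies}\quad \frac1N\sum_{\ell=1}^Ln_\ell b_\ell\to b .
\end{equation}
For a function $f$ on $[0,1]$, let $\|f\|:=\sup_x|f(x)|$. If $f$ is Riemann integrable, and so bounded, then
\begin{equation}\label{riemann}
\nu_\ell(f):=\frac1{n_\ell}\sum_{m=-\ell}^{\ell}f(|m|/\ell)\longrightarrow\nu(f):=\int_0^1f(x)\,dx,
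\qquad \ell\to\infty .
\end{equation}
Linear functionals are applied to vector functions $\bm f$ componentwise, and
\[
\bm\Sigma_f:=\nu(\bm f\bm f\tr)-\nu(\bm f)\nu(\bm f)\tr .
\]

In (F2) and (F3) below, $\eta_1,\eta_2,\ldots$ are independent and identically distributed, with mean $0$, variance $1$ and a finite fourth moment $\kappa$.

\begin{itemize}
\item[(F1)] If $\bm\zeta$ is a standard Gaussian vector in $\mathbb R^n$, then $|\bm\zeta|^2$ has mean $n$ and variance $2n$ and is independent of $\bm\zeta/|\bm\zeta|$.

\item[(F2)] If the constants $c_{Ni}$ are uniformly bounded and $N^{-1}\sum_{i=1}^Nc_{Ni}^2\to\sigma^2\ge0$, then $N^{-1/2}\sum_{i=1}^Nc_{Ni}\eta_i\Rightarrow\mathcal N(0,\sigma^2)$. This is a special case of Lindeberg's theorem, see \citet[Section~27]{Billingsley1995}.

\item[(F3)] Doob's inequality, see \citet[Section~4.4]{Durrett2019}, gives
\[
\E\max_{i\le k}(\eta_1+\dots+\eta_i)^4\le(4/3)^4\,\E(\eta_1+\dots+\eta_k)^4\le4(3k^2+\kappa k).
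\]
\end{itemize}

\section{Diagonal anisotropy model}\label{sec3}

This section recalls the model of \citet{KhanOlenko2026} and writes its normalised powers in terms of independent Gaussian variables. For a fixed axis and $\ell,\ell'\ge1$, let
\begin{equation}\label{model}
\E\left(a_{\ell m}\overline{a_{\ell'm'}}\right)=C_\ell\,g(|m|/\ell)\,\delta_{\ell\ell'}\delta_{mm'},
\end{equation}
where the scales $C_\ell>0$ and the function $g:[0,1]\to(0,\infty)$ are unknown. We assume that $g$ is Riemann integrable and bounded away from zero, which holds for every positive continuous function. The isotropy hypothesis $H_0$ states that $g$ is constant. The subscript $0$ marks moments and probabilities computed under $H_0$.

By \eqref{model} and the conjugacy relation, there are independent standard Gaussian variables $\zeta_{\ell m}$, $\ell\ge1$, $|m|\le\ell$, such that
\[
a_{\ell0}=\sqrt{C_\ell g(0)}\,\zeta_{\ell0},\qquad
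a_{\ell m}=\sqrt{C_\ell g(m/\ell)/2}\,\bigl(\zeta_{\ell m}+\mathrm i\,\zeta_{\ell(-m)}\bigr),\quad m>0 .
\]
Put $d_0:=1$ and $d_m:=2$ for $m>0$. The normalised powers are
\[
P_{\ell m}:=\frac{d_m|a_{\ell m}|^2}{\sum_{i=0}^{\ell}d_i|a_{\ell i}|^2},\qquad m=0,\ldots,\ell .
\]
It is convenient to regard them as a random probability measure on $[0,1]$ and to write
\begin{equation}\label{ratio}
P_\ell(f):=\sum_{m=0}^{\ell}P_{\ell m}f(m/\ell)
=\frac{n_\ell^{-1}\sum_{m=-\ell}^{\ell}(gf)(|m|/\ell)\,\zeta_{\ell m}^2}
{n_\ell^{-1}\sum_{m=-\ell}^{\ell}g(|m|/\ell)\,\zeta_{\ell m}^2}.
\end{equation}

\section{Asymptotics of the isotropy tests}\label{sec4}

This section derives the null limits and the consistency of the two tests. Both are built from the linear functional
\[
X_L(f):=\frac1{\sqrt{2N}}\sum_{\ell=1}^Ln_\ell\bigl(P_\ell(f)-\nu_\ell(f)\bigr),
\]
so we first study it for a fixed Riemann integrable function $f$.

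\medskip
\noindent{\bf Law of large numbers.}
The first step is the same as in the consistency arguments of \citet{KhanOlenko2026}. The numerator and denominator in \eqref{ratio} have the means $\nu_\ell(gf)$ and $\nu_\ell(g)$, and variances $O(n_\ell^{-1})$. Thus, their ratio tends to $\nu(gf)/\nu(g)$ in probability. As $|P_\ell(f)|\le\|f\|$,
\begin{equation}\label{rowlln}
P_\ell(f)\to\nu(gf)/\nu(g)\quad\text{in }L^2(\Omega).
\end{equation}
The triangle inequality in $L^2(\Omega)$, \eqref{cesaro} and \eqref{riemann} now give
\begin{equation}\label{lln}
\sqrt{2/N}\,X_L(f)\to\frac{\nu(gf)}{\nu(g)}-\nu(f)\quad\text{in }L^2(\Omega).
\end{equation}

\medskip
\noindent{\bf Conditional expectation identity.}
Assume $H_0$, so that $g$ cancels in \eqref{ratio}. The variables $\eta_{\ell m}:=(\zeta_{\ell m}^2-1)/\sqrt2$ satisfy the assumptions of (F2) and (F3). Define
\[
S_L(f):=\frac1{\sqrt N}\sum_{\ell=1}^L\sum_{m=-\ell}^{\ell}f(|m|/\ell)\,\eta_{\ell m},
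\qquad W_\ell:=\sum_{m=-\ell}^{\ell}\zeta_{\ell m}^2 .
\]
By \eqref{ratio}, $\sum_{m=-\ell}^{\ell}f(|m|/\ell)\zeta_{\ell m}^2=W_\ell P_\ell(f)$. Therefore,
\[
S_L(f)=X_L(f)+\frac1{\sqrt{2N}}\sum_{\ell=1}^L(W_\ell-n_\ell)P_\ell(f).
\]
Let $\mathcal P$ be the $\sigma$-field generated by all $P_{\ell m}$. By (F1) and the independence of the multipoles, the variables $W_\ell-n_\ell$ are, conditionally on $\mathcal P$, independent and centred, with variances $2n_\ell$. Taking the conditional mean of the last sum yields the key identity
\begin{equation}\label{key}
X_L(f)=\E_0\bigl(S_L(f)\mid\mathcal P\bigr).
\end{equation}
Taking its second moment and using \eqref{rowlln} and \eqref{cesaro} yields
\begin{equation}\label{error}
\E_0\bigl(S_L(f)-X_L(f)\bigr)^2=\frac1N\sum_{\ell=1}^Ln_\ell\,\E_0\bigl(P_\ell(f)^2\bigr)\longrightarrow\nu(f)^2 .
\end{equation}

\medskip
\noindent{\bf Central limit theorem.}
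Adding a constant to $f$ does not change $X_L(f)$, so one can take $\nu(f)=0$. The centred sum $S_L(f)$ has variance $N^{-1}\sum_{\ell=1}^Ln_\ell\nu_\ell(f^2)\to\nu(f^2)$ and, by (F2), converges in law to $\mathcal N(0,\nu(f^2))$. By \eqref{error}, $X_L(f)$ has the same limiting variance and law. Applying this to all linear combinations of the components of a Riemann integrable vector function $\bm f$, one obtains that, under $H_0$,
\begin{equation}\label{clt}
X_L(\bm f)\Rightarrow\mathcal N(\bm0,\bm\Sigma_f)
\qquad\text{and}\qquad
\Cov_0\bigl(X_L(\bm f)\bigr)\to\bm\Sigma_f .
\end{equation}

\subsection{Score test}\label{sec4a}

{\bf Derivation of the null limit.}
Fix a Riemann integrable function $\bm h:[0,1]\to\mathbb R^K$ with positive definite $\bm\Sigma_h$, and put $\widetilde{\bm h}_{\ell m}:=\bm h(m/\ell)-\nu_\ell(\bm h)$. The test is designed for the alternatives $g=\exp(\bm\theta\tr\bm h)$ and is defined by
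\[
\bm U:=\frac12\sum_{\ell=1}^Ln_\ell\sum_{m=0}^{\ell}P_{\ell m}\widetilde{\bm h}_{\ell m},
\qquad \bm V:=\Cov_0(\bm U),\qquad Q:=\bm U\tr\bm V^{-1}\bm U .
\]
Since $\bm U=\sqrt{N/2}\,X_L(\bm h)$, the second part of \eqref{clt} gives $2\bm V/N\to\bm\Sigma_h$. Thus, $\bm V$ is invertible for large $L$, and
\begin{equation}\label{Q}
Q=X_L(\bm h)\tr(2\bm V/N)^{-1}X_L(\bm h).
\end{equation}
The first part of \eqref{clt} then gives $Q\Rightarrow\chi_K^2$ under $H_0$.

\medskip
\noindent{\bf Consistency.}
For a general $g$, let $\bm\Delta:=\nu(g\bm h)/\nu(g)-\nu(\bm h)$. The matrix $\bm V$ does not depend on $g$, so \eqref{lln} and \eqref{Q} show that $Q/N$ tends to $\bm\Delta\tr\bm\Sigma_h^{-1}\bm\Delta/2$ in probability. If $g=e^{\varphi}$, where $\varphi:=\bm\theta\tr\bm h$ and $\bm\theta\ne\bm0$, then
\[
\nu(g)\,\bm\theta\tr\bm\Delta
=\int_0^1\bigl(\varphi(x)-\nu(\varphi)\bigr)\bigl(e^{\varphi(x)}-e^{\nu(\varphi)}\bigr)\,dx>0 .
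\]
Indeed, the integrand is positive wherever $\varphi(x)\ne\nu(\varphi)$, and this set has positive measure because $\bm\theta\tr\bm\Sigma_h\bm\theta>0$. Hence, $\bm\Delta\ne\bm0$, and the following result is proved.

\begin{theorem}\label{thm1}
In the model of Section~\ref{sec3}, let $\bm h:[0,1]\to\mathbb R^K$ be Riemann integrable with positive definite $\bm\Sigma_h$, and let $L\to\infty$. Then $\bm V/(L(L+2))\to\bm\Sigma_h/2$ and
\begin{itemize}
\item[\rm(i)] under $H_0$, $\bm V^{-1/2}\bm U\Rightarrow\mathcal N(\bm0,\bm I_K)$ and $Q\Rightarrow\chi_K^2$;
\item[\rm(ii)] for every $g$,
\[
\frac{Q}{L(L+2)}\pto\frac12\bm\Delta\tr\bm\Sigma_h^{-1}\bm\Delta .
\]
If $g=\exp(\bm\theta\tr\bm h)$ with $\bm\theta\ne\bm0$, the limit is positive and the score test is consistent.
\end{itemize}
\end{theorem}

\begin{remark}
\citet{KhanOlenko2026} do not name a regularity class for $\bm h$. They use its boundedness and the convergence \eqref{riemann} for $\bm h$, $\bm h\bm h\tr$, $g$ and $g\bm h$. These are also the only consequences of Riemann integrability used in the proof of Theorem~\ref{thm1}.
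\end{remark}

\begin{remark}
The closed form of $\bm V$ was not needed above, but it also follows from (F1). If $\nu_\ell(f)=0$, then under $H_0$ the variable $W_\ell P_\ell(f)=\sqrt2\sum_mf(|m|/\ell)\eta_{\ell m}$ has second moment $2n_\ell\nu_\ell(f^2)$. Dividing by $\E W_\ell^2=n_\ell(n_\ell+2)$ gives $\E_0(P_\ell(f)^2)=2\nu_\ell(f^2)/(n_\ell+2)$. Taking $f=\bm c\tr(\bm h-\nu_\ell(\bm h))$, $\bm c\in\mathbb R^K$, and summing over the multipoles recovers their formula
\[
\bm V=\sum_{\ell=1}^L\frac{n_\ell}{2(n_\ell+2)}\sum_{m=0}^{\ell}d_m\widetilde{\bm h}_{\ell m}\widetilde{\bm h}_{\ell m}\tr .
\]
\end{remark}

\subsection{CUSUM test}\label{sec4b}

{\bf Derivation of the null limit.}
For $u\in[0,1]$, let
\[
F_\ell(u):=P_\ell(\mathbf 1_{[0,u]})=\sum_{m=0}^{\lfloor\ell u\rfloor}P_{\ell m},
\qquad
p_\ell(u):=\nu_\ell(\mathbf 1_{[0,u]})=\frac{2\lfloor\ell u\rfloor+1}{n_\ell}.
\]
The test uses the statistic $T_L^{\mathrm{KS}}:=\|Z_L\|$, where
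\[
Z_L(u):=\frac1{\sqrt{2V_L}}\sum_{\ell=1}^Ln_\ell\bigl(F_\ell(u)-p_\ell(u)\bigr),
\qquad V_L:=\sum_{\ell=1}^L\frac{n_\ell^2}{n_\ell+2}.
\]
Write $X_L(u)$ and $S_L(u)$ for the values of $X_L$ and $S_L$ at $f=\mathbf 1_{[0,u]}$. Then $Z_L=\sqrt{N/V_L}\,X_L$. Let $\overline p_L:=N^{-1}\sum_{\ell=1}^Ln_\ell p_\ell$. As $n_\ell-2\le n_\ell^2/(n_\ell+2)\le n_\ell$ and $|p_\ell(u)-u|\le2/n_\ell$,
\begin{equation}\label{det}
V_L/N\to1\qquad\text{and}\qquad\sup_{0\le u\le1}|\overline p_L(u)-u|\le2L/N\to0 .
\end{equation}

Assume $H_0$. For the indicators of $[0,u]$ and $[0,v]$, the limiting covariance in \eqref{clt} equals $\min(u,v)-uv$. So the finite-dimensional distributions of $X_L(\cdot)$ converge to those of a Brownian bridge $B(\cdot)$. It remains to control the paths between the points of a grid. For a path $y(\cdot)$ and $M\in\mathbb N$, put $y^{[M]}(u):=y(\lfloor Mu\rfloor/M)$.

For $j=0,\ldots,M-1$, list the pairs $(\ell,m)$ with $1\le\ell\le L$ and $j/M<|m|/\ell\le(j+1)/M$ in non-decreasing order of $|m|/\ell$. Their number is $k_j=N\bigl(\overline p_L((j+1)/M)-\overline p_L(j/M)\bigr)$, and $k_j/N\to1/M$ by \eqref{det}. If $j/M\le u<(j+1)/M$, then $\sqrt N\,(S_L(u)-S_L(j/M))$ is the sum of $\eta_{\ell m}$ over an initial segment of this list. Bounding the maximum over $j$ by the sum and applying (F3), one gets
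\[
\E_0\bigl\|S_L-S_L^{[M]}\bigr\|^4\le\frac4{N^2}\sum_{j=0}^{M-1}(3k_j^2+\kappa k_j)\longrightarrow\frac{12}M,
\qquad L\to\infty .
\]
By \eqref{key}, $X_L-X_L^{[M]}$ is the conditional expectation of $S_L-S_L^{[M]}$ given $\mathcal P$. Both are step functions whose jumps lie in a finite non-random set, so they can be treated as finite-dimensional vectors. Since $\|\cdot\|^4$ is convex, Jensen's inequality gives
\begin{equation}\label{osc}
\limsup_{L\to\infty}\E_0\bigl\|X_L-X_L^{[M]}\bigr\|^4
\le\limsup_{L\to\infty}\E_0\bigl\|S_L-S_L^{[M]}\bigr\|^4\le\frac{12}M .
\end{equation}

Let $\Phi$ be a bounded function on $D[0,1]$ that is $1$-Lipschitz for the Skorokhod distance, and hence for the larger uniform distance. Finite-dimensional convergence gives $\E_0\Phi(X_L^{[M]})\to\E\Phi(B^{[M]})$. Therefore, by \eqref{osc},
\[
\limsup_{L\to\infty}\bigl|\E_0\Phi(X_L)-\E\Phi(B)\bigr|
\le(12/M)^{1/4}+\bigl|\E\Phi(B^{[M]})-\E\Phi(B)\bigr| .
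\]
The right-hand side vanishes as $M\to\infty$, because $B$ has continuous paths. Bounded Lipschitz functions determine weak convergence, see the proof of Theorem~2.1 in \citet{Billingsley1999}. Thus, $X_L\Rightarrow B$ and, by \eqref{det}, $Z_L\Rightarrow B$ in $D[0,1]$. As $\|\cdot\|$ is continuous on $D[0,1]$, also $T_L^{\mathrm{KS}}\Rightarrow\|B\|$.

\medskip
\noindent{\bf Consistency.}
For a general $g$, let
\[
G(u):=\frac{\int_0^ug(x)\,dx}{\int_0^1g(x)\,dx},\qquad
\overline F_L:=\frac1N\sum_{\ell=1}^Ln_\ell F_\ell=\sqrt{2/N}\,X_L+\overline p_L .
\]
By \eqref{lln} and \eqref{det}, $\overline F_L(u)\to G(u)$ in probability for each $u$. Both functions are non-decreasing, so
\[
\|\overline F_L-G\|\le\max_{0\le j\le M}\bigl|\overline F_L(j/M)-G(j/M)\bigr|+\frac{\|g\|}{M\nu(g)} .
\]
Letting $L\to\infty$ and then $M\to\infty$ shows that the convergence is uniform. By \eqref{det},
\[
\sup_{0\le u\le1}\bigl|\sqrt{2/N}\,Z_L(u)-(G(u)-u)\bigr|\pto0 .
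\]
Finally, $G(u)\equiv u$ only if $g=\nu(g)$ almost everywhere. This completes the proof of the second result.

\begin{theorem}\label{thm2}
In the model of Section~\ref{sec3}, let $L\to\infty$. Then
\begin{itemize}
\item[\rm(i)] under $H_0$, $Z_L$ converges weakly in $D[0,1]$ to a Brownian bridge $B$, and $T_L^{\mathrm{KS}}\Rightarrow\sup_{0\le u\le1}|B(u)|$;
\item[\rm(ii)] for every $g$,
\[
\frac{T_L^{\mathrm{KS}}}{\sqrt{L(L+2)/2}}\pto\sup_{0\le u\le1}|G(u)-u| .
\]
The limit is positive unless $g$ is constant almost everywhere. In particular, the CUSUM test is consistent against each positive continuous nonconstant $g$.
\end{itemize}
\end{theorem}

\medskip
\noindent{\bf Monte Carlo calibration.}
For completeness, we recall the standard rank argument that justifies the simulated versions of both tests. Under $H_0$, the vectors $(P_{\ell0},\ldots,P_{\ell\ell})$ are independent. Each consists of independent $\chi_1^2,\chi_2^2,\ldots,\chi_2^2$ variables divided by their sum, that is, it has the $\operatorname{Dirichlet}(1/2,1,\ldots,1)$ law. Let $\tau_0$ be the observed value of either statistic, and let $\tau_1,\ldots,\tau_R$ be its values for independent simulations from this law. The Monte Carlo $p$-value is $\widehat p=r_0/(R+1)$, where $r_i:=\#\{0\le j\le R:\tau_j\ge\tau_i\}$. The ranks $r_0,\ldots,r_R$ are identically distributed, and at most $k$ of them can be less than or equal to $k$. Hence, $\mathbb P_0(\widehat p\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$ and every $L$ for which the statistic is defined.

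\section{Conclusion}\label{sec5}

This paper derives the null limits and the consistency of the score and CUSUM tests of \citet{KhanOlenko2026} from the law of large numbers \eqref{rowlln} and the identity \eqref{key}. Apart from their independence of the totals $W_\ell$, the limit theorems use only the boundedness and the convergence in probability of the averages $P_\ell(f)$, with no rate. The central limit theorem and the maximal inequality are applied only to independent identically distributed variables. The argument also covers discontinuous Riemann integrable alternatives, and gives the limit of the rescaled score statistic when the log-linear model is misspecified.

The identity \eqref{key} relies on the Gaussian full-sky model. It would be interesting to know whether an approximate version holds for masked maps, whose multipoles are dependent.

\end{document}
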